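# The Instability of Singular Linear Programs under Random Errors and under Rounding

Claude

*Autonomous unpublished manuscript*

Robinson showed that a solvable linear program is stable under all small perturbations exactly when its primal and dual optimal sets are bounded. We ask how far the necessity of this condition extends when the perturbations are random or come from rounding. For every solvable program we find the limiting distribution of the optimal value under vanishing independent Gaussian errors in all the data. Stability in almost every direction holds exactly when the recession cones of the two optimal sets are subspaces of equal dimension. If the primal solution is unique, the dual optimal set is unbounded, and the data satisfy a noncancellation condition, then binary rounding to nearest makes the optimal value jump, possibly to $+\infty$, at infinitely many precisions. The corresponding statement is false in every other base. Without the noncancellation condition, it is coNP-hard to decide whether the rounded optimal values converge to the true one.

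---

OUR SUBJECT is the dual pair

$$\min\ \langle c,x\rangle,\qquad Ax-b\in Q^*,\quad x\in P, \tag{P}$$

$$\max\ \langle u,b\rangle,\qquad c-uA\in P^*,\quad u\in Q. \tag{D}$$

Here $P\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are polyhedral convex cones, and $K^*$ is the set of vectors having nonnegative inner product with every element of $K$. We assume throughout that both problems are solvable, with optimal value $v$ and optimal sets $S_P$ and $S_D$. The recession cones of these sets are

$$X=\{x\in P: Ax\in Q^*,\ \langle c,x\rangle\le 0\},\qquad W=\{w\in Q: -wA\in P^*,\ \langle w,b\rangle\ge 0\}.$$

We call (P) *regular* if $W=\{0\}$ and *singular* otherwise, and we classify (D) in the same way by means of $X$. By Theorem 1 of Robinson [18], this agrees with his terminology.

Williams [21] proved that the pair remains solvable for a short distance along every ray in the space of data exactly when both problems are regular. Robinson showed that this distance can be chosen independently of the ray, and that the error in the solutions is at most proportional to the perturbation. His Theorem 2 adds that if (P) is singular, an arbitrarily small change in one row can move the optimal value to the cost of any feasible point. Renegar [17] later gave bounds in terms of the distance to singularity. Those bounds say nothing when the distance is zero, as it is for most of the NETLIB problems before preprocessing [15].

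The perturbation in Robinson's Theorem 2 is built from the objective function for the purpose of causing a jump. He gave one example in which decimal rounding has the same effect, and he left open how far the danger is realized when singularity comes from writing an equation as two inequalities. One might hope that ordinary errors seldom cause trouble, so that a much weaker condition than regularity would suffice for them. We establish three limits on such an improvement.

First, discarding a null set of directions enlarges the class of stable problems by exactly one family, and by nothing at all if $P$ or $Q$ contains no line. This comes with a formula for the distribution of the jump under Gaussian errors, valid even when both problems are singular.

Second, for problems with a unique primal solution and noncancelling data, the single sequence of binary roundings already exposes singularity. When cancellation is allowed, no polynomial-time test can decide whether the rounded values converge to $v$ unless $\mathrm P=\mathrm{NP}$.

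Third, if the $k$ equations of a regular standard-form problem with a unique solution are split into inequalities, then vanishing Gaussian errors preserve its optimal value with probability exactly $2^{-k}$.

A small example, modeled on Robinson's, will serve throughout:

$$\min\ -x_1,\qquad x_2-\tfrac43x_1=0,\quad 4x_1-3x_2\ge0,\quad x_1\le1,\quad x\ge0. \tag{1}$$

The solution is unique, $v=-1$, and $W$ is the ray through $(3,1,0)$. If $4/3$ is slightly decreased, the optimal value stays at $-1$. If it is increased, the value becomes $0$. Decimal rounding always decreases $4/3$, while binary rounding increases it at every other precision. We shall see that this contrast is no accident.

All of our results concern the exact solution of the perturbed problem. We comment on feasibility tolerances in Section 3.

## 1. PRINCIPAL RESULTS

A *direction* is a triple $E=(A_0,b_0,c_0)$. It is *Gaussian* if all its entries are independent standard normal variables. We write $v(E)\in[-\infty,+\infty]$ for the optimal value of (P) with data $(A+A_0,b+b_0,c+c_0)$. Norms are Euclidean. For real $t$ we introduce a matrix $M_t$, and we identify $E$ with a matrix of the same size:

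$$M_t=\begin{bmatrix}A&-b\\-c&t\end{bmatrix},\qquad E=\begin{bmatrix}A_0&-b_0\\-c_0&0\end{bmatrix}.$$

For a matrix $G$ and polyhedral cones $K$ and $L$ of matching dimensions, put

$$Z(G;K,L)=\{z\in K: Gz\in L^*\},\qquad Y(G;K,L)=\{y\in L: -yG\in K^*\}.$$

With $\hat P=P\times\mathbb R_+$ and $\hat Q=Q\times\mathbb R_+$, define

$$C_t=Z(M_t;\hat P,\hat Q)=\{(x,\tau)\in\hat P: Ax-\tau b\in Q^*,\ \langle c,x\rangle\le t\tau\},$$

$$D_t=Y(M_t;\hat P,\hat Q)=\{(u,\sigma)\in\hat Q: \sigma c-uA\in P^*,\ \langle u,b\rangle\ge t\sigma\}.$$

These are the homogenized level sets of (P) and (D). If $t>v$, then $D_t=W\times\{0\}$ and $C_t$ is not a subspace. If $t<v$, then $C_t=X\times\{0\}$ and $D_t$ is not a subspace. Finally, put

$$Z_t(E)=Z(E;C_t,D_t),\qquad Y_t(E)=Y(E;C_t,D_t).$$

The theorems rest on three lemmas. The first applies to the matrix $M_t$ the idea behind Mills' formula [14] for the marginal value of a game.

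**Lemma 1.** *Let $\alpha_k\downarrow0$ and $E_k\to E$, and let $t$ be real.*

*(a) If $x_k$ is feasible, with objective value at most $t$, in the problem perturbed by $\alpha_kE_k$, then every limit point of $(x_k,1)/\|(x_k,1)\|$ lies in $Z_t(E)$. In particular, if $Z_t(E)=\{0\}$, then $v(\alpha_kE_k)>t$ for all large $k$.*

*(b) If $Y_t(E)=\{0\}$, then $v(\alpha_kE_k)\le t$ for all large $k$.*

**Proof.** The unit vectors $z_k$ in (a) belong to $Z(M_t+\alpha_kE_k;\hat P,\hat Q)$, so any limit point $z$ belongs to $C_t$. For $y\in D_t$ we have $yM_tz_k\le0$, and hence

$$0\le y(M_t+\alpha_kE_k)z_k\le\alpha_k\,yE_kz_k.$$

Dividing by $\alpha_k$ and passing to the limit gives $yEz\ge0$. This proves (a).

The transposed argument shows that limit points of unit vectors in $Y(M_t+\alpha_kE_k;\hat P,\hat Q)$ lie in $Y_t(E)$. Under the hypothesis of (b), the former cone is therefore $\{0\}$ for large $k$. Write $(A',b',c')$ for the perturbed data. If no feasible point had objective value at most $t$, the Farkas lemma would supply $(u,\sigma)\in\hat Q$ with $\sigma c'-uA'\in P^*$ and $\langle u,b'\rangle>t\sigma$. This would be a nonzero element of that cone. ∎

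The *intrinsic volume* $\nu_i(K)$ of a polyhedral cone $K\subset\mathbb R^N$ is the probability that the point of $K$ nearest to a standard normal vector lies in the relative interior of an $i$-dimensional face. Write $\operatorname{lin}K$ for the dimension of $K\cap(-K)$. We use the following standard facts [2; 19, Section 6.5].

- The number $\nu_i(K)$ does not depend on the ambient space, and it is positive exactly when $\operatorname{lin}K\le i\le\dim K$.
- One has $\nu_i(K^*)=\nu_{N-i}(K)$.
- If $K$ is not a subspace, the $\nu_i(K)$ of odd index sum to $1/2$.
- (Kinematic formula.) If $K,K'\subset\mathbb R^N$ are not both subspaces and $U$ is a uniformly distributed orthogonal matrix, then $UK\cap K'\ne\{0\}$ with probability $2\sum\nu_i(K)\nu_j(K')$. The sum is over the pairs for which $i+j-N$ is odd and positive.

Define

$$\pi(K,L)=2\sum_{i-j\ \text{odd and positive}}\nu_i(K)\,\nu_j(L).$$

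The next lemma belongs to the theory of biconic feasibility of Amelunxen and Lotz [1]. We claim no novelty for it, but include a short proof.

**Lemma 2.** *Suppose that $K$ and $L$ are not both subspaces. For almost every $G$, exactly one of $Z(G;K,L)$ and $Y(G;K,L)$ differs from $\{0\}$. If $G$ has independent standard normal entries, these two events have probabilities $\pi(K,L)$ and $\pi(L,K)$.*

**Proof.** Suppose that $Y(G;K,L)=\{0\}$. The dual of the cone $G(K)-L^*$ is $-Y(G;K,L)$, so $G(K)-L^*$ is the whole space. Its relative interior is $G(\operatorname{ri}K)-\operatorname{ri}L^*$, so some $z\in\operatorname{ri}K$ has $Gz\in\operatorname{ri}L^*$. If $z$ were zero, both cones would be subspaces. Thus at least one of the two events always occurs.

Embed $K$ and $L$ in $\mathbb R^N$ by appending zeros, and let $U_N$ be the upper left block of $U$ having the size of $G$. Then $Z(\sqrt N\,U_N;K,L)\neq\{0\}$ exactly when $UK$ meets the dual of $L$ in $\mathbb R^N$ nontrivially. By the kinematic formula, this has probability $\pi(K,L)$ for every $N$. As $N\to\infty$, the law of $\sqrt N\,U_N$ converges in total variation to that of a standard normal matrix [6]. This gives the first probability, and the second follows from $Y(G;K,L)=Z(-G^T;L,K)$.

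One of the two cones gives odd and even indices equal weight, so $\pi(K,L)+\pi(L,K)=1$. The two events therefore overlap in a null set. ∎

The third lemma specializes the first to a unique solution.

**Lemma 3.** *Suppose that $S_P=\{x^*\}$, and put $r(E)=A_0x^*-b_0$. Let $\alpha_k\downarrow0$ and $E_k\to E$. Then $\liminf v(\alpha_kE_k)\ge v$, and the inequality is strict if $r(E)\notin W^*$. If $r(E)\in\operatorname{int}W^*$, then $v(\alpha_kE_k)\to v$.*

**Proof.** Since $X=\{0\}$, we have $C_t=\{0\}$ for $t<v$, and Lemma 1(a) gives the first assertion.

For $t>v$, the set $F_t$ of feasible points of cost at most $t$ is compact, and $C_t$ is generated by $F_t\times\{1\}$. These sets decrease to $\{x^*\}$ as $t\downarrow v$. If $\langle w,r(E)\rangle<0$ for some $w\in W$, then for some $t>v$ we have $\langle w,A_0x-b_0\rangle<0$ throughout $F_t$. Thus $Z_t(E)=\{0\}$, and Lemma 1(a) applies again.

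If $r(E)\in\operatorname{int}W^*$, then $\langle w,r(E)\rangle>0$ for every nonzero $w\in W$. Since $(x^*,1)\in C_t$, this gives $Y_t(E)=\{0\}$ for all $t>v$, and Lemma 1(b) applies. ∎

We can now describe the jump.

**Theorem 1.** *Fix $t\ne v$. For almost every direction $E$ and all sufficiently small $\alpha>0$, one has $v(\alpha E)\le t$ if and only if $Z_t(E)\ne\{0\}$. If $E$ is Gaussian, then*

$$\lim_{\alpha\downarrow0}\ \Pr\{v(\alpha E)\le t\}=2\sum_{i-j\ \text{odd and positive}}\nu_i(C_t)\,\nu_j(D_t). \tag{2}$$

**Proof.** The last coordinate vanishes identically on one of $C_t$ and $D_t$. Hence the corner entry of $E$ has no effect on $Z_t(E)$ or $Y_t(E)$, and we may replace it by an independent normal variable. The other cone is not a subspace, so Lemma 2 applies. For almost every $E$, either $Z_t(E)=\{0\}$, or else $Z_t(E)\ne\{0\}$ and $Y_t(E)=\{0\}$. Lemma 1 gives the first assertion, and bounded convergence gives (2). ∎

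In example (1), for $t>-1$, the cone $D_t$ is a ray and $C_t$ is a planar cone of some angle $\theta_t$. The right side of (2) is then $1/2+\theta_t/2\pi$, and the largest angle is $\arctan(5/3)$. So the limiting value is correct with probability $1/2$, finite but wrong with probability about $0.164$, and infinite otherwise.

Formula (2) also locates the jump in large problems. Let $I$ and $J$ be independent, with distributions $\nu(C_t)$ and $\nu(D_t)$. Their means $\delta$ and $\delta'$ are the statistical dimensions of the cones, and their variances are at most $2\delta$ and $2\delta'$ [13]. The limit in (2) lies between $1-2\Pr\{J>I\}$ and $2\Pr\{I>J\}$. By Chebyshev's inequality, it is within $4(\delta+\delta')/(\delta-\delta')^2$ of $0$ when $\delta<\delta'$, and equally close to $1$ when $\delta>\delta'$.

The limit of a singular problem along one given ray has been studied by Pervozvanskii and Gaitsgori [16] and by Avrachenkov, Burachik, Filar, and Gaitsgory [3]. They obtain it by adding constraints to the unperturbed problem, and $Z_t(E)$ expresses the same idea. Limit laws for linear programs with random data are given by Klatt, Munk, and Zemel [9] and by Liu, Bunea, and Niles-Weed [11]. There the matrix is fixed, so finite jumps do not arise. Theorem 1 allows errors in all the data and assumes only solvability.

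Our next result is the counterpart of the theorems of Williams and Robinson for almost all directions.

**Theorem 2.** *These three conditions are equivalent:*

*(a) $X$ and $W$ are subspaces of the same dimension.*

*(b) For almost every $E$, $v(\alpha E)\to v$ as $\alpha\downarrow0$.*

*(c) For almost every $E$, the problems perturbed by $\alpha E$ are solvable for all sufficiently small $\alpha>0$.*

*When they hold, almost every $E$ has a constant $\gamma(E)$ such that, for small $\alpha$, every optimal pair of the perturbed problems lies within $\gamma(E)\alpha$ of $S_P\times S_D$.*

**Proof.** Assume (a). For almost every $E$, the bilinear form $wA_0x$ on $W\times X$ is nonsingular. Fix such an $E$. If $t>v$ and $(w,0)\in Y_t(E)$, then $wA_0x\le0$ for all $x\in X$, because $X\times\{0\}\subset C_t$. As $X$ is a subspace, $w=0$. Similarly $Z_t(E)=\{0\}$ for $t<v$. Lemma 1 now gives (b).

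The perturbed primal solutions remain bounded as $\alpha\downarrow0$. Otherwise Lemma 1(a), with $t=v+1$, would give a unit vector $(x,0)\in Z_t(E)$. Then $x\in X$ and $wA_0x=0$ for all $w\in W$, contrary to nonsingularity. By symmetry the dual solutions remain bounded too. A perturbed optimal pair therefore satisfies the original primal constraints, the original dual constraints, and the equation $\langle c,x\rangle=\langle u,b\rangle$ with residuals $O(\alpha)$. Hoffman's theorem [8] bounds the distance to the solution set of a fixed solvable linear system by a constant times the residual. As in [18], this gives the last assertion.

Clearly (b) implies (c). Assume (c), and suppose that $\dim W>\operatorname{lin}X$. Consider (P) with objective zero. For that problem, at $t=1$, the two cones are

$$K=\{(x,\tau)\in\hat P: Ax-\tau b\in Q^*\},\qquad L=W\times\{0\}.$$

The original objective is constant along each line in the feasible set, so $\operatorname{lin}K=\operatorname{lin}X$. Since $K$ is not a subspace, $\nu_i(K)>0$ for both $i=\operatorname{lin}X$ and $i=\operatorname{lin}X+1$. For one of these indices, $\dim W-i$ is odd and positive. Thus $\pi(L,K)>0$.

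By Lemma 2, $Z(E;K,L)=\{0\}$ for a set of $(A_0,b_0)$ of positive measure. For these directions Lemma 1(a), applied with $c=c_0=0$, shows that the perturbed constraints are infeasible for small $\alpha$. This contradicts (c). Hence $\dim W\le\operatorname{lin}X$, and by symmetry $\dim X\le\operatorname{lin}W$. All four numbers are therefore equal, which is (a). ∎

If $P$ or $Q$ contains no line, (a) forces $X$ and $W$ to be zero, and Robinson's condition cannot be weakened. In general, a redundant equation can be offset by a redundant free variable. The simplest instance is $\min\{0x:0x=0,\ x\in\mathbb R\}$, whose perturbed value is $\alpha c_0b_0/A_0$. Lotz and Noferini [12] study the similar phenomenon of singular eigenvalue problems that behave well under most perturbations.

We turn to rounding. Write a nonzero number as $\pm2^e\mu$, with mantissa $\mu\in[1,2)$. Rounding it to *precision* $p$ replaces $\mu$ by a nearest multiple of $2^{-p}$, and zero is left unchanged. A number is *inexact* if it is not a dyadic rational. Let $v_p$ be the optimal value of (P) after every entry of $A$, $b$, and $c$ has been rounded. Then $v_p=v(2^{-p}E_p)$ for a bounded sequence of directions $E_p$.

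Suppose that $S_P=\{x^*\}$ and $w\in W$. Put $z^*=(x^*,1)$, and let $a_{ij}$ be the entries of $[A,-b]$, with mantissas $\mu_{ij}$. Call the position $(i,j)$ *sensitive* for $w$ if $a_{ij}$ is inexact and $w_iz_j^*\ne0$. Give it the *weight* $\omega_{ij}=w_ia_{ij}z_j^*/\mu_{ij}$.

**Theorem 3.** *Suppose that (P) has a unique solution, and that some $w\in W$ has at least one sensitive position. Assume one of the following noncancellation conditions:*

*(i) The number $1$ and the entries in the sensitive positions are linearly independent over the rationals.*

*(ii) Distinct sets of sensitive positions have distinct total weights. (This is automatic if there is only one such position.)*

*Then $\limsup v_p>v$. If in addition $W$ is a ray, then $\liminf v_p=v$, so that $v_p$ has no limit.*

**Proof.** Let $\mu$ and $\omega$ be the vectors of mantissas and weights in the sensitive positions. Expand $\mu=\sum_{q\ge0}2^{-q}d_q$, where each $d_q$ is a vector of zeros and ones, and set $s_q=\langle\omega,d_q\rangle$. The sequence $s_q$ takes finitely many values.

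We claim that it is not eventually constant. Suppose it were. Under (ii), $d_q$ would be eventually constant, so the mantissas would be dyadic. Under (i), the vectors $d_q$ for large $q$ would lie in a hyperplane, since $\omega\neq0$. Their affine hull is rational, so $\langle h,d_q\rangle$ would be eventually constant for some nonzero integer vector $h$. Then $\langle h,\mu\rangle$ would be rational, contrary to (i). This proves the claim.

An inexact mantissa is rounded upward exactly when its digit of index $p+1$ is one. Rounding therefore changes $\mu$ by

$$2^{-p}\Big(d_{p+1}-\sum_{l\ge1}2^{-l}d_{p+l}\Big)=2^{-p}\sum_{l\ge2}2^{-l}(d_{p+1}-d_{p+l}).$$

For large $p$ the dyadic entries are unchanged, and so

$$\langle w,r(E_p)\rangle=\sum_{l\ge2}2^{-l}(s_{p+1}-s_{p+l}). \tag{3}$$

Let $g>0$ be the least gap between distinct values of $s_q$, and let $s$ be the least value taken infinitely often. Eventually $s_q\ge s$. By the claim, there are infinitely many $p$ with $s_{p+1}=s$ and $s_{p+2}\ge s+g$. For large $p$ of this kind, every term in (3) is nonpositive and the first is at most $-g/4$. Along a subsequence of these $p$, the directions $E_p$ converge to some $E$ with $r(E)\notin W^*$. Lemma 3 gives $\limsup v_p>v$.

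Using instead the greatest value taken infinitely often, we obtain a limit direction with $\langle w,r(E)\rangle\ge g/4$. If $W$ is a ray, this means that $r(E)\in\operatorname{int}W^*$, so a subsequence of $v_p$ tends to $v$. By Lemma 3, no subsequence has a smaller limit. ∎

**Corollary.** *Suppose that (P) has a unique solution and that $b$ has no zero entry. Suppose also that $1$ and the nonzero entries of $A$ and $b$, listed by position, are linearly independent over the rationals. Then $v_p\to v$ if and only if (P) is regular.*

**Proof.** Uniqueness makes (D) regular, so sufficiency follows from Theorem 1 of [18]. If (P) is singular, any nonzero $w\in W$ has a sensitive position in the column $-b$ and satisfies (i). ∎

No assumption has been made about the frequencies of digits. The result applies, for instance, to data such as $\sqrt2$, $\sqrt3$, and $\sqrt6$, whose digit frequencies are unknown.

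Theorem 3 is false in every base $\beta\ge3$. In (1), replace $4$ by $\beta^2$ and $3$ by $\beta^2-1$. The only nonterminating entry is then $\beta^2/(\beta^2-1)$. The fractional part of $\beta^p$ times this number is $1/(\beta^2-1)$ or $\beta/(\beta^2-1)$, and both are below $1/2$. So it is always rounded down, and the optimal value is exactly right for all $p\ge1$.

Uniqueness cannot be dropped either. Take two copies of (1), reverse the inequality $4x_1-3x_2\ge0$ in the second, and maximize $x_1+x_1'$ subject to $x_1+x_1'\le1$. Whichever way $4/3$ is rounded, one copy remains usable.

The remaining hypothesis is noncancellation. Without it, the question becomes intractable even for problems with the same geometry as (1). Robinson's condition, in contrast, can be tested in polynomial time.

**Theorem 4.** *It is coNP-hard to decide whether $v_p\to v$ for a problem whose data are terminating decimals. This remains true when the feasible set is a segment, the solution is unique, $W$ is a ray, $v=-1$, and $v_p\in\{-1,0\}$ for all $p\ge2$.*

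*Moreover, for each $N\ge1$ there is such a problem, with $O(N)$ rows and columns and data of at most $N+1$ decimal places, for which $v_p=v$ whenever $2\le p\le2^N$ but $v_p=v+1$ for infinitely many $p$.*

**Proof.** We first make the rounding errors encode a string of digits. For $0\le j\le N+1$, let $a_j=1+5^{-j}$, so that $a_j-5a_{j+1}+4=0$ for $j\le N$. Let $R_j$ be the residue of $2^p$ modulo $5^j$ with $|R_j|<5^j/2$. There are unique digits $d_0,\dots,d_N\in\{-2,\dots,2\}$ such that $R_j=\sum_{i<j}d_i5^i$ for all $j$, and $d_0\ne0$. The rounded value of $a_j$ is $a_j'=a_j-2^{-p}R_j/5^j$. Hence

$$a_j'-5a_{j+1}'+4=2^{-p}d_j. \tag{4}$$

Since $2$ is a primitive root modulo $5^{N+1}$, every digit string with $d_0\ne0$ occurs for infinitely many $p$.

Given a variable $\xi$ and an index $j$, introduce free variables $y,y',\xi'$ and the equations

$$y=a_j\xi,\qquad y'=a_{j+1}\xi,\qquad \xi'=y-5y'+4\xi. \tag{5}$$

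With exact data these force $\xi'=0$. For $p\ge2$, rounding leaves the integer coefficients unchanged, so by (4) the rounded equations force $\xi'=2^{-p}d_j\xi$.

Now take a formula in $N$ Boolean variables with three literals in each clause. Represent a literal by a pair $(j,\varepsilon)$, where $1\le j\le N$, and $\varepsilon=1$ for an unnegated variable and $\varepsilon=-1$ for a negated one. Define a form of degree six by

$$f(d)=64\sum_{j=1}^Nd_0^2(d_j^2-d_0^2)^2+64\sum_{\text{clauses}}\ \prod_{(j,\varepsilon)}(d_0-\varepsilon d_j)^2-d_0^6.$$

On our digit strings both sums are nonnegative integers, and $1\le d_0^6\le64$. Thus $f(d)<0$ exactly when both sums vanish. This happens exactly when every $d_j$ is $\pm d_0$ and the signs $d_j/d_0$ satisfy the formula.

Expand $f$ as a sum of monomials with coefficients $\pm1$, allowing repetitions. The number of monomials is linear in $N$ and the number of clauses. Introduce a variable $\lambda$ with $0\le\lambda\le1$. For each monomial, attach to $\lambda$ a chain of six blocks (5), one for each factor. Add a final constraint requiring the signed sum of the outputs of the chains to be nonnegative, and minimize $-\lambda$.

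With exact data the final constraint is vacuous. The feasible set is then a segment parametrized by $\lambda$, and the unique solution has value $-1$. An element of $W$ has multiplier zero on the constraint $\lambda\le1$ and annihilates the columns of the free variables. The equations are triangular in those variables, so the element is determined by its multiplier on the final constraint. The row of that constraint is a linear combination of the equations, so every nonnegative multiplier occurs. Hence $W$ is a ray.

After rounding, the final constraint becomes $2^{-6p}f(d)\lambda\ge0$. So $v_p=0$ if $f(d)<0$, and $v_p=-1$ otherwise. It follows that $v_p\to v$ exactly when the formula is unsatisfiable.

For the last assertion, consider the $2^N$ formulas that prescribe the value of every variable, using $N$ clauses that each repeat one literal three times. Each resulting problem gives the wrong value at infinitely many precisions, and no $p\ge2$ is wrong for two of them. There are only $2^N-1$ precisions from $2$ to $2^N$, so one of the problems is right at all of these. ∎

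The device of encoding a truth assignment in the residues of one integer goes back to Stockmeyer and Meyer [20]. Here that integer is determined by the word length of the computer.

## 2. THE COST OF ARTIFICIAL SINGULARITY

Consider the problem $\min\{\langle c,x\rangle:Ax=b,\ x\ge0\}$, with $k\ge1$ equations and $n$ variables. Suppose that it is regular and has a unique solution $x^*$. Then $k\le n$, and by [18] errors of size $\alpha$ move the solution by $O(\alpha)$. Its *split form* is

$$\min\ \langle c,x\rangle,\qquad Ax\ge b,\quad -Ax\ge-b,\quad x\ge0. \tag{6}$$

Robinson called the singularity of (6) artificial. Worst-case effects of splitting have since been studied in [5] and [7]. We are concerned with its typical effect.

By regularity of the original problem, the cone $W$ of (6) is $\{(w,w):w\in\mathbb R^k_+\}$. For a direction $E$ of (6), let $g_i$ be the sum of rows $i$ and $k+i$ of $E$. For $t>v$ we then have

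$$Z_t(E)=\{z\in C_t: \langle g_i,z\rangle\ge0,\ i=1,\dots,k\}. \tag{7}$$

Each split equation thus adds one constraint, and this constraint does not depend on the size of the errors.

**Theorem 5.** *Let (6) be perturbed by $\alpha E$, with $E$ Gaussian. The probability that $v(\alpha E)\to v$ as $\alpha\downarrow0$ is $2^{-k}$. Moreover, with probability at least $1-2e^{-\kappa k}$, where $\kappa>0$ is an absolute constant, the perturbed feasible sets $F(\alpha)$ satisfy*

$$\liminf_{\alpha\downarrow0}\ \operatorname{dist}(x^*,F(\alpha))\ \ge\ \tfrac12\sqrt{k/n}\ \big(1+\|x^*\|^2\big)^{1/2}.$$

*The distance to an empty set is taken to be infinite.*

**Proof.** Put $z^*=(x^*,1)$. By Lemma 3, the value converges to $v$ if all the numbers $\langle g_i,z^*\rangle$ are positive, and does not if one is negative. These numbers are independent centered normal variables, which proves the first assertion.

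Let $G$ be the standard normal matrix with rows $g_i/\sqrt2$. By Lemma 1(a) and (7), any limit $x$ of perturbed feasible points satisfies $Gz\ge0$, where $z=(x,1)$. It suffices to bound $\|x-x^*\|=\|z-z^*\|$ from below for such points.

Put $\hat z=z^*/\|z^*\|$, and let $a\ge0$ be the negative part of $G\hat z$. When $a\neq0$, let $\chi$ be the norm of the component of $aG/\|a\|$ orthogonal to $\hat z$. Given $a$, the variable $\chi^2$ is chi-square with $n$ degrees of freedom. Also, $\|a\|^2$ is a sum of $k$ independent copies of a nonnegative variable of mean $1/2$. By Chernoff's bound and $k\le n$, we have $\|a\|^2\ge0.4k$ and $\chi^2\le1.2n$ with probability at least $1-2e^{-\kappa k}$.

Assume these inequalities, and write $z=s\hat z+h$ with $h\perp\hat z$. If $s\le0$, then $\|z-z^*\|\ge\|z^*\|$ and we are done. If $s>0$, then

$$0\le aGz\le-s\|a\|^2+\|a\|\,\chi\,\|h\|.$$

The angle $\theta$ between $z$ and $z^*$ therefore satisfies $\tan^2\theta\ge\|a\|^2/\chi^2\ge k/(3n)$. Hence $\sin^2\theta\ge k/(4n)$, and the result follows from $\|z-z^*\|\ge\|z^*\|\sin\theta$. ∎

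Rounding (6) as it stands is harmless, since the two copies of an equation remain exact negatives of each other. The next theorem shows that this protection is lost under almost every rescaling in which each row and column receives its own factor. It applies to other singular problems as well.

**Theorem 6.** *Let $P$ and $Q$ be products of lines and half-lines, and let (P) be singular with a unique solution $x^*$. Suppose that for each row $i$, either $b_i\ne0$ or $A_{ij}x_j^*\ne0$ for some $j$. For positive factors $\lambda_i$ and $\tau_j$, let $v_p$ be the optimal value after the data $\lambda_iA_{ij}\tau_j$, $\lambda_ib_i$, and $c_j\tau_j$ have been rounded.*

*For almost every choice of the factors there is a number $\rho\le1/2$ such that the upper and lower densities of*

$$\{p: |v_p-v|\le\eta\}$$

*both tend to $\rho$ as $\eta\downarrow0$. If the problem is a split form (6), then $\rho=2^{-k}$.*

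**Proof.** Undoing the scaling after rounding gives $v_p=v(2^{-p}E_p)$ for certain directions $E_p$ of the unscaled problem. At a zero datum the entry of $E_p$ is zero. At any other datum it is a fixed nonzero multiple of the difference between $2^p\mu$ and a nearest integer, where $\mu$ is the mantissa of the scaled datum.

Divide the space of factors into countably many sets on which all binary exponents are constant. On each set, the mantissas are nonzero constant multiples of distinct monomials $\lambda_i\tau_j$, $\lambda_i$, and $\tau_j$. Any nontrivial integer combination $\xi$ of them is therefore a nonconstant polynomial, and the inverse image of a null set under such a polynomial is null. By Borel's theorem on normal numbers, $2^p\xi$ is uniformly distributed modulo one for almost every choice of the factors. There are countably many combinations, so Weyl's criterion shows that the numbers $2^p\mu$ are jointly uniformly distributed modulo one for almost every choice. (See [10] for both results.) For such a choice, $E_p$ is uniformly distributed in a centered box whose coordinates correspond to the nonzero data.

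Under the uniform measure on this box, the hypothesis on the rows makes the components of $r(E)$ independent and symmetric, with densities. Thus $r(E)$ lies on the boundary of $W^*$ with probability zero. Let $\rho$ be the probability that it lies in $\operatorname{int}W^*$. Since $W^*$ is contained in a half-space, $\rho\le1/2$. For (6), the event says that the $k$ independent symmetric variables $\langle g_i,z^*\rangle$ are positive, so $\rho=2^{-k}$.

Given $\varepsilon>0$, choose finite unions of closed boxes

$$H_+\subset\{E:r(E)\in\operatorname{int}W^*\},\qquad H_-\subset\{E:r(E)\notin W^*\}$$

of total probability at least $1-\varepsilon$. By Lemma 3 and compactness, $v_p\to v$ along the indices with $E_p\in H_+$, and $\liminf v_p>v$ along those with $E_p\in H_-$. The densities of these two sets of indices are the probabilities of $H_+$ and $H_-$. For all small $\eta$, the upper and lower densities in the theorem are therefore within $\varepsilon$ of $\rho$. ∎

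## 3. CONCLUSION

The instability that Robinson obtained from specially chosen perturbations is, under the hypotheses above, produced by ordinary ones. Restricting attention to almost all directions rescues only the problems of Theorem 2. Restricting attention to binary rounding rescues no singular problem that satisfies the hypotheses of Theorem 3.

Robinson observed that the method of solution has a part in deciding whether the error appears. For random errors, one can say something about all methods that see only the perturbed data. Let $f$ be a measurable real function of the data. Suppose that at every pair with (P) and (D) regular, its value under vanishing Gaussian errors converges in probability to the true optimal value. The Gaussian averages of $\arctan f$ converge almost everywhere to $\arctan f$, so $f$ equals the optimal value at almost every regular pair. Almost every solvable pair is regular: for fixed $A$, singularity places $b$ or $c$ on the boundary of a convex cone [18]. Thus $f$ reproduces every finite jump in Theorem 1. This is an analogue, for random errors, of Bakushinskii's observation [4] that regularization requires knowledge of the error level. A feasibility tolerance matched to the size of the errors supplies such knowledge, and our results do not limit methods that use one.

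Two questions remain. We have not characterized stability in almost every direction when the zero entries of the data must stay zero. Nor can we say how often the jumps of Theorem 3 occur for specific irrational data. To see the difficulty, replace the first two constraints of (1) by $x_2=\sqrt2\,x_1$ and $\sqrt2\,x_2\le2x_1$. The rounded optimal value is then wrong exactly when the next binary digit of $\sqrt2$ is one, and the frequency of that event is unknown.

## REFERENCES

1. D. Amelunxen and M. Lotz, "Gordon's Inequality and Condition Numbers in Conic Optimization," arXiv:1408.3016 (2014).
2. D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the Edge: Phase Transitions in Convex Programs with Random Data," *Inform. Inference* **3**, 224–294 (2014).
3. K. Avrachenkov, R. S. Burachik, J. A. Filar, and V. Gaitsgory, "Constraint Augmentation in Pseudo-Singularly Perturbed Linear Programs," *Math. Programming* **132**, 179–208 (2012).
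4. A. B. Bakushinskii, "Remarks on Choosing a Regularization Parameter Using the Quasi-Optimality and Ratio Criterion," *USSR Comput. Math. Math. Phys.* **24**, No. 4, 181–182 (1984).
5. M. J. Cánovas, F. J. Gómez-Senent, and J. Parra, "Stability of Systems of Linear Equations and Inequalities: Distance to Ill-Posedness and Metric Regularity," Report I-2005-11, Centro de Investigación Operativa, Universidad Miguel Hernández (2005).
6. P. Diaconis, M. L. Eaton, and S. L. Lauritzen, "Finite de Finetti Theorems in Linear Models and Multivariate Analysis," *Scand. J. Statist.* **19**, 289–315 (1992).
7. E. Garajová, M. Hladík, and M. Rada, "Interval Linear Programming under Transformations: Optimal Solutions and Optimal Value Range," arXiv:1802.09872 (2018).
8. A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards* **49**, 263–265 (1952).
9. M. Klatt, A. Munk, and Y. Zemel, "Limit Laws for Empirical Optimal Solutions in Stochastic Linear Programs," arXiv:2007.13473 (2020).
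10. L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.
11. S. Liu, F. Bunea, and J. Niles-Weed, "Asymptotic Confidence Sets for Random Linear Programs," arXiv:2302.12364 (2023).
12. M. Lotz and V. Noferini, "Wilkinson's Bus: Weak Condition Numbers, with an Application to Singular Polynomial Eigenproblems," *Found. Comput. Math.* **20**, 1439–1473 (2020).
13. M. B. McCoy and J. A. Tropp, "From Steiner Formulas for Cones to Concentration of Intrinsic Volumes," *Discrete Comput. Geom.* **51**, 926–963 (2014).
14. H. D. Mills, "Marginal Values of Matrix Games and Linear Programs," in *Linear Inequalities and Related Systems*, pp. 183–193, Princeton University Press, 1956.
15. F. Ordóñez and R. M. Freund, "Computational Experience and the Explanatory Value of Condition Measures for Linear Optimization," *SIAM J. Optim.* **14**, 307–333 (2003).
16. A. A. Pervozvanskii and V. G. Gaitsgori, *Theory of Suboptimal Decisions*, Kluwer, Dordrecht, 1988.
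17. J. Renegar, "Some Perturbation Theory for Linear Programming," *Math. Programming* **65**, 73–91 (1994).
18. S. M. Robinson, "A Characterization of Stability in Linear Programming," *Operations Research* **25**, 435–447 (1977).
19. R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.
20. L. J. Stockmeyer and A. R. Meyer, "Word Problems Requiring Exponential Time," *Proc. 5th ACM Symposium on Theory of Computing*, 1–9 (1973).
21. A. C. Williams, "Marginal Values in Linear Programming," *J. Soc. Indust. Appl. Math.* **11**, 82–94 (1963).
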